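\documentclass[9pt,technote]{IEEEtran}

\usepackage{cite}
\usepackage{amsfonts,amssymb}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\pr}{\mathrm{pr}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Computational Complexity of Rate-Cost Tradeoffs in Finite-State Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The least bit rate at which a plant can be controlled at a given cost is known
to lie between the minimum directed information $F$ and $F+\log(F+4)+O(1)$.
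We determine how accurately this rate can be computed for arbitrary controlled
Markov chains with finitely many states and actions.
A deterministic algorithm finds $F$ to any fixed additive accuracy, over a finite
horizon or, at cost levels above the minimum, over an infinite one.
For a finite horizon it also builds a code within a logarithmic gap of $F$.
It runs in polynomial time when the number of actions is bounded and in
quasi-polynomial time in general. Under the exponential time hypothesis, both
exponents are optimal up to a constant factor.
We then show that efficient computation cannot narrow the logarithmic gap.
Unless NP has quasi-polynomial-time algorithms, no such algorithm confines the
least rate to an interval of length $(1-\delta)\log(F+4)+O(1)$, for any
$\delta>0$. The hard instances are uncontrolled Markov sources with large
alphabets and a horizon that depends only on $\delta$.
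\end{abstract}

\section{Introduction}

The designer of a networked control loop needs to know how many bits per sample
the sensor must send to hold the control cost at a target, and which code to use.
For linear quadratic Gaussian (LQG) systems, the answer is approximated by a
minimum of directed information~\cite{KH19}, which a semidefinite program
evaluates~\cite{TEM18}.
Atay, Chandrasekaran, and Kostina~\cite{ACK26} proved that directed information
approximates the required rate for every stochastic plant, linear or not, with an
additive error that is logarithmic in the rate.

Two obstacles stand between that theorem and a numerical answer.
First, the minimization has exponentially many variables in the horizon.
The examples in~\cite{ACK26} stop at four stages, and the sequel~\cite{ACK26b},
which solves plants whose next state depends only on the last action, describes
the general limit as intractable.
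Second, even the exact minimum leaves the operational rate undetermined within an
interval that grows without bound. One might hope that a better convex program
would shrink it.

This paper settles both questions for finite-state plants, under standard
hypotheses of complexity theory. The first obstacle can be removed, and we find
the running time that this takes. The second cannot: it is computationally hard
to tell whether the lower bound of~\cite{ACK26} is exact or its upper bound is
nearly so.

\subsection{Information measures}

Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $X_{[n]}=(X_1,\ldots,X_n)$.
We write $\KL$ for relative entropy and $h$ for the binary entropy function.
Directed information~\cite{Massey90} is
\begin{equation*}
    I(X_{[n]}\to U_{[n]})=\sum_{t=1}^n I(X_{[t]};U_t\mid U_{[t-1]}).
\end{equation*}

We will use a known identity (see, e.g.,~\cite{DO21}).
Suppose that $X_t$ is a function of a noise variable $\Xi$ and of $U_{[t-1]}$.
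Suppose also that $U_t$ is a function of a finite-valued $V_t$, which is a function
of $X_{[t]}$ and of randomness $\Omega$ independent of $\Xi$. Then
\begin{equation}\label{eq:noise}
    I(X_{[n]}\to V_{[n]})=I(\Xi;V_{[n]}).
\end{equation}
Indeed, fixing $(X_{[t]},V_{[t-1]})$ imposes one condition on $\Xi$ and a separate
one on $\Omega$, so $V_t$ is conditionally independent of $\Xi$.
Hence $I(\Xi;V_t\mid V_{[t-1]})=I(X_{[t]};V_t\mid V_{[t-1]})$, and we sum over $t$.
The identity also holds with $U$ in place of $V$, so
$I(X_{[n]}\to U_{[n]})\le I(X_{[n]}\to V_{[n]})$.

\subsection{System model and problem formulation}

A \emph{plant} has a state set $\mc X$ of size $S\ge2$, an action set $\mc U$ of
size $A\ge2$, an initial law $\nu_1$, a transition kernel $P(x'\mid x,u)$, and a
cost $c(x,u)\ge0$. We impose no linearity, mixing, or connectivity condition.
The plant is \emph{uncontrolled} if $P$ does not depend on $u$.

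Codes are as in~\cite{ACK26}.
At time $t$, the encoder sees $X_{[t]}$ and sends a binary word $B_t$ from a
prefix-free set determined by $B_{[t-1]}$. The set consisting of the empty word
is allowed. The controller chooses $U_t$ from $(B_{[t]},U_{[t-1]})$.
Either terminal may randomize privately. The cost constraint is
\begin{equation}\label{eq:cost}
    \frac1n\sum_{t=1}^n\EE[c(X_t,U_t)]\le D .
\end{equation}
The rate of a code is $\frac1n\sum_t\EE[\ell(B_t)]$, where $\ell$ denotes length.
The rate-cost function $R_n(D)$ is the infimal rate subject to~\eqref{eq:cost}.
Its informational counterpart $F_n(D)$ is the minimum of
$\frac1nI(X_{[n]}\to U_{[n]})$ over causal policies
$P_{U_t\mid X_{[t]},U_{[t-1]}}$ satisfying~\eqref{eq:cost}.
By~\cite[Prop.~1 and Thm.~1]{ACK26},
\begin{equation}\label{eq:ack}
    F_n(D)\le R_n(D)\le F_n(D)+\log\bigl(F_n(D)+3.4\bigr)+2+\tfrac1n .
\end{equation}
Let $D_{\min}$ be the limit superior, as $n\to\infty$, of the least average cost of
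a causal policy. We show below that $F(D)=\lim_nF_n(D)$ exists for $D>D_{\min}$.

An \emph{instance} lists $\nu_1$, $P$, $c$, $D$, and any accuracy parameter as
rational numbers, and gives $n$ in unary. Infinite-horizon instances omit $n$.
The length of the instance is $N$, and \emph{quasi-polynomial time} means
$2^{(\log N)^{O(1)}}$. All algorithms are deterministic.
The size $m$ of a 3-CNF formula is its number of variables plus its number of
clauses. By the sparsification lemma~\cite{IPZ01}, the exponential time hypothesis
(ETH) is equivalent to the existence of $\alpha>0$ for which satisfiability cannot
be decided in time $O(2^{\alpha m})$.

\subsection{Contributions}

Theorem~\ref{thm:alg} computes $F_n(D)$, or $F(D)$ for $D>D_{\min}$, to within
$\varepsilon$ bits. For fixed $\varepsilon$, its running time is
\begin{equation}\label{eq:time}
    N^{O(1)}\,A^{O((\log S)/\varepsilon)} .
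\end{equation}
This is polynomial in the number of states and in the horizon whenever $A$ is
bounded. For a finite horizon, the algorithm also writes down a code that meets
the cost constraint exactly, uses no shared randomness, and has rate within a
logarithmic gap of $F_n(D)$.
Theorem~\ref{thm:eth} shows, under ETH, that the exponent in~\eqref{eq:time} has
the right order, both for two actions and for unrestricted action sets.

Our main result, Theorem~\ref{thm:gap}, turns a formula into a plant whose value
$F_n(0)$ is known in advance. The lower bound in~\eqref{eq:ack} is exact if the
formula is satisfiable, and the upper bound is nearly exact if it is not.
Consequently, unless NP has quasi-polynomial-time algorithms, no benchmark that
can be computed in quasi-polynomial time improves on the leading term of the gap
in~\eqref{eq:ack} for all finite plants.
In this worst-case sense, directed information is an optimal tractable proxy for
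the rate-cost function.

\subsection{Related work}

\paragraph*{Minimizing directed information}
Exact convex programs of fixed size are known for LQG systems~\cite{TEM18} and
for static systems~\cite{ACK26b}.
For general Markov decision processes, \cite{SRM16} constrains a per-stage mutual
information, \cite{TSS22} applies an Arimoto--Blahut iteration to a nonconvex
finite-window objective, and \cite{HCS25} uses approximate dynamic programming.
We know of no earlier additive guarantee for all finite plants whose running time
is subexponential in both $S$ and $n$.
Our convex program regroups the entropy terms of consecutive stages, a device
used in~\cite{TEM18} and in dynamic rational inattention~\cite{MX24}.
Finite-memory codes are known to be near-optimal for zero-delay source coding
under ergodicity or stability conditions~\cite{WLY17,CAY23}.
Kaspi and Merhav~\cite{KM12} replace a finite decoder memory by a sliding window,
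with a loss proportional to the logarithm of the memory size.
Our window argument is of the same kind, with the state of the plant in place of
that memory.

\paragraph*{Complexity of control and coding}
With a prescribed noisy sensor, finite-horizon control is PSPACE-hard~\cite{PT87},
and undiscounted infinite-horizon control is undecidable even
approximately~\cite{MHC03}.
Under an observability assumption there is a quasi-polynomial algorithm, with a
matching ETH lower bound~\cite{GMR23}.
Here the sensor is designed, and no such assumption is needed.
The closest precedent for Theorem~\ref{thm:gap} is minimum entropy set
cover~\cite{HK05}, a one-stage problem whose approximation threshold is the
constant $\log\mathrm e$~\cite{CFJ08}.
Our reduction starts from label cover, as Feige's does for set
cover~\cite{Feige98}, and arranges its questions in levels modeled on the layered
construction of~\cite{DGKR05}.
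Theorem~\ref{thm:eth} uses the classical idea of checking a long witness in small
space with a random fingerprint~\cite{Lipton90}.

\paragraph*{Functional representation lemmas}
The upper bound in~\eqref{eq:ack} applies the strong functional representation
lemma~\cite{LE18} at every stage and then reduces the shared randomness to one
bit. We make that plan algorithmic.
We use the rounding rule of Kleinberg and Tardos~\cite{KT02}, which is a form of
rejection sampling. The entropy estimate for it follows ideas
in~\cite{LE18,CFJ08,HALF26}.

\section{Computational Rate-Cost Bounds}\label{sec:results}

\subsection{Convex programs over a sliding window}

Fix $L\ge1$, and let $\mu$ be a law for $(X,U_1,\ldots,U_L)$.
Here $X$ represents the current state and $U_L$ the current action.
Draw $X'\sim P(\cdot\mid X,U_L)$, and let $W^l$ denote the last $l$ of the $L$
actions. For $l\in[L]$, define
\begin{align}
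    \Gamma_l(\mu)&=H(X'\mid W^l)-H(X\mid W^l)\notag\\
    &=H(X'\mid X,U_L)-H(X\mid X',W^l).\label{eq:gamma}
\end{align}
The second form follows by expanding $H(X,X'\mid W^l)$ in both orders.
Its first term is linear in $\mu$, and conditional entropy is concave in the joint
law. Hence $\Gamma_l$ is convex in $\mu$ and nondecreasing in $l$.

Write $\mu\to\mu'$ if the law of $(X',U_2,\ldots,U_L)$ under $\mu$ equals the law
of $(X,U_1,\ldots,U_{L-1})$ under $\mu'$. This is a linear condition.
Fix a padding action $u_0$. A sequence $\mu_1\to\cdots\to\mu_n$ is
\emph{feasible} if $\frac1n\sum_t\EE_{\mu_t}[c(X,U_L)]\le D$ and if, under $\mu_1$,
$X\sim\nu_1$ and $U_1=\cdots=U_{L-1}=u_0$. Put
\begin{equation}\label{eq:phi}
    \Phi_l=H(\nu_1)+\sum_{t=1}^n\Gamma_l(\mu_t)-H_{\mu_n}(X'\mid W^l).
\end{equation}
This too is convex and nondecreasing in $l$.
Let $G_{n,L}(D)$ be the minimum of $\Phi_L/n$ over feasible sequences.

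For the infinite horizon, let $\mc N$ be the polytope of probability laws $\nu$
of the form
\begin{equation}\label{eq:reach}
    \nu=\nu_1+\sum_{x,u}y(x,u)\bigl(P(\cdot\mid x,u)-\delta_x\bigr),
    \qquad y\ge0,
\end{equation}
where $\delta_x$ is a point mass. This condition accounts for states that cannot
be reached. Let $G_L(D)$ be the minimum of $\Gamma_L(\mu)$ subject to
\begin{equation*}
    \mu\to\mu,\qquad \EE_\mu[c(X,U_L)]\le D,\qquad P_X\in\mc N .
\end{equation*}

\begin{proposition}[Window bounds]\label{prop:window}
For every plant and $1\le L\le n$,
\begin{equation}\label{eq:win-fin}
    G_{n,L}(D)\le F_n(D)\le G_{n,L}(D)+\frac{\log S}{L},
\end{equation}
and $G_{n,n}(D)=F_n(D)$.
If $D>D_{\min}$, then $F(D)$ exists and, for every $L\ge1$,
\begin{equation}\label{eq:win-inf}
    G_L(D)\le F(D)\le G_L(D)+\frac{\log S}{L}.
\end{equation}
\end{proposition}
Section~\ref{sec:pf-window} contains the proof.

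\subsection{An approximation scheme and its optimality}

\begin{theorem}[Computation and synthesis]\label{thm:alg}
Let $\varepsilon>0$ and $L=\min\{n,\lceil4(\log S)/\varepsilon\rceil\}$.
In time polynomial in $N$, $A^L$, and $1/\varepsilon$, one can decide whether any
policy satisfies~\eqref{eq:cost} and, if so, compute
\begin{itemize}
    \item[(i)] a number $\hat F$ with $F_n(D)\le\hat F\le F_n(D)+\varepsilon$;
    \item[(ii)] a code that satisfies~\eqref{eq:cost} and has rate at most
    \begin{equation}\label{eq:code-rate}
        \hat F+\log(\hat F+2)+3.5+\tfrac1n .
    \end{equation}
    Its controller remembers only the time, one bit, and at most $L-1$ past actions.
\end{itemize}
For $D>D_{\min}$, statement (i) also holds for $F(D)$, with
$L=\lceil4(\log S)/\varepsilon\rceil$.
\end{theorem}
Section~\ref{sec:pf-alg} contains the proof.

For fixed $\varepsilon$, the running time is $N^{O(1+1/\varepsilon)}$ when $A=2$
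and $N^{O(1+(\log N)/\varepsilon)}$ in general. The next theorem matches both.

\begin{theorem}[Optimal running time]\label{thm:eth}
Assume ETH. There are constants $\kappa,\varepsilon_0>0$ such that no algorithm
distinguishes $R_n(D)=0$ from $F_n(D)\ge\varepsilon$
\begin{itemize}
    \item[(i)] in time $O(N^{\kappa/\varepsilon})$ on plants with two actions,
    for any fixed $\varepsilon\in(0,\varepsilon_0]$; or
    \item[(ii)] in time $O(N^{\kappa(\log N)/\varepsilon})$ on all plants,
    for any fixed $\varepsilon>0$.
\end{itemize}
The same holds for distinguishing $F(D)=0$ from $F(D)\ge\varepsilon$ when
$D>D_{\min}$.
\end{theorem}
Section~\ref{sec:pf-eth} contains the proof.

\subsection{Hardness of narrowing the logarithmic gap}

Say that an algorithm \emph{achieves width} $\Delta$ if it outputs an interval of
length at most $\Delta$ that contains $R_n(D)$, whenever $R_n(D)$ is finite.
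Theorem~\ref{thm:alg} with $\varepsilon=1/2$, together with~\eqref{eq:ack},
achieves width
\begin{equation}\label{eq:width}
    \Lambda+4,\qquad\text{where }\Lambda=\log\bigl(F_n(D)+4\bigr).
\end{equation}
It does so in quasi-polynomial time, and in polynomial time if $n$ or $A$ is
bounded.

\begin{theorem}[Gap reduction]\label{thm:gap}
Given a 3-CNF formula of size $m\ge2$ and integers $r\ge32$ and $n\ge2$, one can
construct, in time $n^{O(1)}2^{O(r\log r\log m)}$, an uncontrolled plant with
costs in $\{0,1\}$ and an integer $f$ such that
\begin{equation*}
    2r\le f=O(r\log r\log m),\qquad F_n(0)=\bigl(1-\tfrac1n\bigr)f .
\end{equation*}
If the formula is satisfiable, then $R_n(0)=F_n(0)$. Otherwise,
\begin{equation}\label{eq:no}
    R_n(0)\ge F_n(0)+\bigl(1-\tfrac1n\bigr)(\log r-2).
\end{equation}
\end{theorem}

\begin{corollary}[Optimality of the gap]\label{cor:gap}
Let $C$ be any constant. The following hold even for uncontrolled plants and $D=0$.
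\begin{itemize}
    \item[(i)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
    achieves width $C$ at horizon $n=2$.
    \item[(ii)] Fix $n\ge2$ and $0\le\beta<1-1/n$. Unless all of NP can be decided
    in quasi-polynomial time, no quasi-polynomial-time algorithm achieves width
    $\beta\Lambda+C$ at horizon $n$.
    \item[(iii)] Under ETH, no quasi-polynomial-time algorithm achieves width
    $\Lambda-3\log\Lambda+C$ at all horizons.
\end{itemize}
\end{corollary}
Sections~\ref{sec:pf-gap} and~\ref{sec:pf-cor} contain the proofs.
Under ETH, the width~\eqref{eq:width} is thus optimal up to an additive
$O(\log\log(F_n(D)+4))$.

\section{Special Cases and Examples}\label{sec:examples}

\subsection{Static and noisy plants}

The loss from a window of length $l$ in the proof of
Proposition~\ref{prop:window} is $H(X'\mid W^{l-1})-H(X'\mid W^l)$.
If $P(\cdot\mid x,u)$ does not depend on $x$, this loss vanishes at $l=2$, so
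$F(D)=G_2(D)$ for $D>D_{\min}$.
Stationarity then gives $\Gamma_2=I(X;U_2\mid U_1)$, and $P_X$ is reachable in one
step. We recover the formula of~\cite[Thm.~1]{ACK26b} as the second level of a
hierarchy that converges for every finite plant.

For general plants, $\log S$ enters the error terms only as an upper bound on
$I(X';W^L)$. It can therefore be replaced in~\eqref{eq:win-fin}
and~\eqref{eq:win-inf} by the capacity of the channel $P$ from $(X,U)$ to $X'$.
Plants with more process noise thus need shorter windows.

\subsection{Sequential (causal) source coding}

An uncontrolled plant is a Markov source, its actions are reproductions, and its
cost is a per-letter distortion.
Corollary~\ref{cor:gap} therefore applies to the operational rate-distortion
function of zero-delay variable-length source coding.

The use of two stages is essential.
For $n=1$, $D=0$, and a uniform source, $R_1(0)$ is within one bit of the optimum of
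minimum entropy set cover. The greedy algorithm then achieves the constant width
$1+\log\mathrm e$, up to rounding~\cite{CFJ08}.
By Corollary~\ref{cor:gap}(i), every constant width is NP-hard at $n=2$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:window}}\label{sec:pf-window}

Set $U_t=u_0$ for $t\le0$, and let $W_t^l=(U_{t-l+1},\ldots,U_t)$.

\smallskip
\emph{Step 1: Finite-horizon converse.}
For a causal policy satisfying~\eqref{eq:cost}, the laws $\mu_t$ of $(X_t,W_t^L)$
form a feasible sequence. For any window length $l$, regrouping~\eqref{eq:phi} gives
\begin{equation*}
    \Phi_l=\sum_{t=1}^n\bigl[H(X_t\mid W_{t-1}^l)-H(X_t\mid W_t^l)\bigr].
\end{equation*}
A window of length $n$ contains all past actions. By monotonicity,
\begin{equation}\label{eq:conv}
    I(X_{[n]}\to U_{[n]})\ge\sum_{t=1}^nI(X_t;U_t\mid U_{[t-1]})
    =\Phi_n\ge\Phi_L .
\end{equation}

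\emph{Step 2: Finite-horizon achievability.}
Take a feasible sequence and $l\in[L]$.
Let $\pi_t(\cdot\mid x,w)$ be the conditional law of $U_L$ under $\mu_t$, given
that $X=x$ and that the preceding $l-1$ actions equal $w$.
Let $q_t(\cdot\mid w)$ be its conditional law given $w$ alone.
The \emph{window policy} draws $U_t\sim\pi_t(\cdot\mid X_t,W_{t-1}^{l-1})$.

Under this policy, $(X_t,W_t^l)$ has the law of $(X,W^l)$ under $\mu_t$.
This follows by induction: $\mu_t\to\mu_{t+1}$ gives the correct law for
$(X_{t+1},W_t^{l-1})$, and $\pi_{t+1}$ supplies the next action.
In particular,~\eqref{eq:cost} holds.
Since $H(U_t\mid U_{[t-1]})\le H(U_t\mid W_{t-1}^{l-1})$, the directed information
is at most
\begin{equation}\label{eq:T}
    T_l=\sum_{t=1}^nI(X_t;U_t\mid W_{t-1}^{l-1})
       =\Phi_l+\sum_{t=1}^{n-1}\Delta_l(\mu_t),
\end{equation}
where $\Delta_l(\mu)=H(X'\mid W^{l-1})-H(X'\mid W^l)$.
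Now $\sum_{l=1}^L\Delta_l=I(X';W^L)\le\log S$ and $\Phi_l\le\Phi_L$. Hence
\begin{equation}\label{eq:pigeon}
    \min_{l\in[L]}T_l\le\Phi_L+\frac{n\log S}{L},
\end{equation}
which proves~\eqref{eq:win-fin}.
If $L=n$, the oldest action in the window is $u_0$ for every $t<n$.
Then $\Delta_n(\mu_t)=0$ and $T_n=\Phi_n$.

\smallskip
\emph{Step 3: Infinite-horizon converse.}
Let $D>D_{\min}$. For large $n$, take an optimal policy and put
$\bar\mu=\frac1n\sum_t\mu_t$. By~\eqref{eq:phi},~\eqref{eq:conv}, and convexity,
\begin{equation*}
    F_n(D)\ge\Gamma_L(\bar\mu)-\frac{\log S}{n}.
\end{equation*}
The law $\bar\mu$ meets the cost constraint and satisfies $\bar\mu\to\bar\mu$ up to
$1/n$ in total variation.
The law of $X_t$ satisfies~\eqref{eq:reach} with
$y(x,u)=\sum_{s<t}\PP(X_s=x,U_s=u)$, so the state marginal of $\bar\mu$ lies in
$\mc N$. Every limit point of $\bar\mu$ is therefore feasible for $G_L(D)$.
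Since $\Gamma_L$ is continuous, $G_L(D)\le\liminf_nF_n(D)\le\log A$.
Thus the convex function $G_L$ is finite, and hence continuous, on
$(D_{\min},\infty)$.

\smallskip
\emph{Step 4: Infinite-horizon achievability.}
Take $D'\in(D_{\min},D)$, a minimizer $\mu$ for $G_L(D')$, and $y$ representing its
state marginal $\nu$ in~\eqref{eq:reach}. Put $z(x)=\nu(x)+\sum_uy(x,u)$.
During an initial phase, in state $x$, stop with probability $\nu(x)/z(x)$ and
apply $u$ with probability $y(x,u)/z(x)$.

Let $K$ be the substochastic transition matrix of this phase, with zero rows where
$z(x)=0$. Equation~\eqref{eq:reach} says that $z=\nu_1+zK$.
Iterating shows that the vector $\sum_{k\ge0}\nu_1K^k$ of expected visits is at most
$z$. So states with $z(x)=0$ are never visited, and the stopping time $\tau$ has
finite mean. The law of $X_\tau$ is at most $\nu$ and therefore equals $\nu$.

Choose $l\in[L]$ with $\Delta_l(\mu)\le(\log S)/L$, and define $\pi,q$ from $\mu$
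as in Step~2. At time $\tau$, draw $l-1$ fictitious past actions from their
conditional law given $X=X_\tau$, and run the window policy from then on.
The process seen from time $\tau$ is stationary.
The cost of the first $n$ stages is at most $\EE[\tau]\max c+nD'$, so~\eqref{eq:cost}
holds for large $n$.

Let $V_t$ consist of $U_t$ and the window used at time $t$, with a blank window
before $\tau$. For any reference kernels $Q_t(\cdot\mid V_{[t-1]})$,
\begin{equation*}
    I(X_{[n]}\to V_{[n]})\le
    \sum_{t=1}^n\EE\,\KL\bigl(P_{V_t\mid X_{[t]},V_{[t-1]}}\,\big\|\,Q_t\bigr).
\end{equation*}
Take $Q_t$ uniform for $t\le\tau$. For $t>\tau$, let it update the window and draw
the action from $q$. Each divergence with $t\le\tau$ is bounded by a constant.
The one at time $\tau+k$, $k\ge1$, has mean $\Gamma_l(\mu)+\Delta_l(\mu)$.
All are nonnegative, so the remark after~\eqref{eq:noise} gives
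\begin{equation*}
    I(X_{[n]}\to U_{[n]})\le O(1)+n\Bigl(G_L(D')+\frac{\log S}{L}\Bigr).
\end{equation*}
Letting $n\to\infty$ and then $D'\uparrow D$ yields
$\limsup_nF_n(D)\le G_L(D)+(\log S)/L$.
As $L$ is arbitrary, Step~3 shows that the limit exists and
satisfies~\eqref{eq:win-inf}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:alg}}\label{sec:pf-alg}

We solve a linear program and then round its solution to a code, one group of
states at a time.

\smallskip
\emph{Step 1: A linear program.}
The feasible sequences form a rational polytope in $nSA^L$ variables.
By Steps~1 and~2 above, it is nonempty exactly when some policy
satisfies~\eqref{eq:cost}.
Up to an affine function, $\Phi_L$ is a sum of $n+1$ terms of the form
\begin{equation*}
    -H(Y\mid Z)=\sum_{y,z}\PP(z)\,\phi\bigl(\PP(y,z)/\PP(z)\bigr),
    \quad\phi(p)=p\log p,
\end{equation*}
where $Y$ takes $S$ values and the probabilities are linear in the variables.

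By taking chords on a uniform grid and rounding their coefficients, approximate
$\phi$ on $[0,1]$ within $\delta$ by a maximum of $\mathrm{poly}(1/\delta)$ rational
affine functions. Each summand becomes a maximum of linear functions, and each
conditional entropy changes by at most $S\delta$.
Round the affine part as well. With $\delta$ of order $\varepsilon/S$, this
approximates $\Phi_L/n$ uniformly within $\varepsilon/8$.
The resulting linear program can be solved exactly in polynomial
time~\cite{Schrijver86}.

Let $\tilde G$ be its value, and set $\hat F=\tilde G+3\varepsilon/4$.
Then $\hat F\le G_{n,L}(D)+\varepsilon\le F_n(D)+\varepsilon$.
For the computed minimizer, choose $l$ minimizing $T_l/n$ to within
$\varepsilon/4$. By~\eqref{eq:pigeon}, or by $T_n=\Phi_n$ if $L=n$,
\begin{equation}\label{eq:That}
    F_n(D)\le T_l/n\le\hat F .
\end{equation}
This proves (i). The same approximation of $G_L(D)$, combined
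with~\eqref{eq:win-inf}, proves the infinite-horizon statement.

\smallskip
\emph{Step 2: Partial designs and their scores.}
Let $\pi_t,q_t$ belong to the selected window policy.
Put $\gamma=1/(\hat F+1)$ and
\begin{equation*}
    \lambda_t(x,w)=(1+\gamma)\,
    \KL\bigl(\pi_t(\cdot\mid x,w)\,\|\,q_t(\cdot\mid w)\bigr)+\log(1+1/\gamma).
\end{equation*}
A \emph{context} is a pair $(t,w)$.
A \emph{partial design} specifies, in each context, disjoint groups
$\mc T_1,\mc T_2,\ldots\subset\mc X$ and one action for each group.
Ungrouped states continue to use $\pi_t$.
We will assign only actions that have positive probability under $\pi_t$.
So only triples $(t,x,w)$ reachable under the window policy occur, and $\lambda_t$
is finite on them.

Under a partial design, let $p$ be the conditional law of $X_t$ in context $(t,w)$,
and let $\mc R$ be the set of ungrouped states with $p(x)>0$. Define
\begin{equation*}
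\begin{aligned}
    \psi_{t,w}={}&\sum_ip(\mc T_i)\log\frac1{p(\mc T_i)}\\
    &+\sum_{x\in\mc R}p(x)\lambda_t(x,w)+p(\mc R)\log\frac{\mathrm e}{p(\mc R)} .
\end{aligned}
\end{equation*}
The \emph{score} of the design is
$\frac1n\sum_{t,w}\PP(W_{t-1}^{l-1}=w)\,\psi_{t,w}$.
By~\eqref{eq:That}, the design with no groups has score at most
\begin{equation}\label{eq:score}
    \hat F+1+\log(\hat F+2)+\log\mathrm e .
\end{equation}

\emph{Step 3: A random extension.}
Among contexts of positive probability with $\mc R\ne\emptyset$, select one with
the smallest $t$. We suppress $(t,w)$ in the notation.
Draw $(u,\theta)$ uniformly from $\mc U\times(0,1]$, conditioned on
\begin{equation*}
    \mc T=\{x\in\mc R:\pi(u\mid x)\ge\theta\}
\end{equation*}
being nonempty, and add the group $\mc T$ with action $u$.
There are at most $SA$ outcomes.

For a normalizing constant $Z$, each $x\in\mc R$ is assigned action $u$ with
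probability $\pi(u\mid x)/Z$. The stage-$t$ kernel is therefore unchanged on average.
The joint law is affine in this kernel, so the mean cost is unchanged.
Because we always work at the earliest unfinished stage, later stages have no
groups yet. Their contribution to the score is linear in the joint law, so its
mean is unchanged too. The other contexts at stages up to $t$ are unaffected.

The function $z\log(\mathrm e/z)$ is concave with derivative $\log(1/z)$.
The change in the selected $\psi$ is thus at most
\begin{equation}\label{eq:change}
    p(\mc T)\log\frac{p(\mc R)}{p(\mc T)}-\sum_{x\in\mc T}p(x)\lambda(x).
\end{equation}
Let $X\sim p(\cdot\mid\mc R)$ and $U\sim\pi(\cdot\mid X)$, and let $V$ be independent
and uniform on $[0,1]$. The pair $(U,V\pi(U\mid X))$ has density
$g(u,\theta)=p(\mc T)/p(\mc R)$. The mean of~\eqref{eq:change} is $p(\mc R)/Z$ times
\begin{equation}\label{eq:mean}
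    \sum_u\int_0^1g\log\frac1g\,d\theta-\EE[\lambda(X)].
\end{equation}

Put $\rho(z)=\frac{\gamma}{1+\gamma}\min\{1,z^{-1-\gamma}\}$.
Then $\rho(\theta/q(u))$ is a probability density on
$\{u:q(u)>0\}\times(0,\infty)$.
Entropy is at most cross-entropy, so the first term of~\eqref{eq:mean} is at most
\begin{equation*}
    \log(1+1/\gamma)+(1+\gamma)\,\EE\log^+\frac{V\pi(U\mid X)}{q(U)} .
\end{equation*}
For $z>0$, we have $\EE\log^+(Vz)\le\log z-(1-1/z)\log\mathrm e$.
Indeed, equality holds for $z\ge1$, and the right side is always nonnegative.
Substitute $z=\pi(u\mid x)/q(u)$ and average over $u\sim\pi(\cdot\mid x)$.
Since $1/z$ has mean at most one, the result is at most
$\KL(\pi(\cdot\mid x)\,\|\,q)$.
Hence~\eqref{eq:mean} is nonpositive, and the extension does not increase the mean
score.

\smallskip
\emph{Step 4: Derandomization and coding.}
Starting from the design with no groups, maintain a mixture of at most two designs
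with mean cost at most $D$. Replace each unfinished design by all its extensions.
By Step~3, some mixture of these at most $2SA$ designs has the same mean cost and
no larger mean score.
Minimize the mean score over mixtures with mean cost at most $D$.
This linear program has two constraints besides nonnegativity, so an optimal
vertex uses at most two designs.

After at most $nSA^L$ iterations both designs are finished.
Costs are rationals of polynomial length, computed exactly by forward recursion.
Computing scores to within $1/(100nSA^L)$ adds at most $0.02$ in total.

In a finished design, the encoder describes the group containing $X_t$ with a
Shannon code for $p$, and the controller applies that group's action.
Both terminals know the context, and the rate is at most the score plus one.
The encoder chooses between the two designs at random and announces the choice in
the first bit of $B_1$.
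Since $2.02+\log\mathrm e<3.5$, the bound~\eqref{eq:score} gives~\eqref{eq:code-rate}.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:eth}}\label{sec:pf-eth}

Take a formula of size $m$. Replace each clause, with literals $l_1,l_2,l_3$, by
the equation $l_1+l_2+l_3+y+y'=3$ in two new binary unknowns.
After padding, we obtain at most $m$ affine equations $E_i(z)=0$ in
$z\in\{0,1\}^{2m}$, with $|E_i(z)|\le3$.
They have a solution exactly when the formula is satisfiable.

Choose integers $1\le a\le s$ with $2\log m+4\le s<2m$, and a prime
$p\in[2^s,2^{s+1})$. An action is a string of $a$ bits.
The plant operates in rounds of $L=\lceil2m/a\rceil$ stages, and the first $2m$
action bits of a round spell a vector $z$.
Each round begins with a fresh uniform $\xi\in\FF_p$. The round \emph{succeeds} if
\begin{equation}\label{eq:finger}
    \sum_i\xi^{i-1}E_i(z)=0\quad\text{in }\FF_p,
\end{equation}
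or if the first $s+1$ bits of $z$ spell $\xi$.
A failed round costs $L$ at its last stage, and all other costs are zero.

The state stores the position in the round, $\xi$, a running value of the affine
function~\eqref{eq:finger}, and one comparison bit.
Thus $S=2Lp^2\le2^{3s}$, and $N\le2^{8s}$ for $n=L$ and large $m$.
The second way to succeed ensures that $D_{\min}=0$.
Take $D=1/2$, and let $n$ be a multiple of $L$.

If the equations have a solution, the controller can repeat it without
communication, so $R_n(D)=F_n(D)=0$.
Otherwise, for every $z$, the left side of~\eqref{eq:finger} is a nonzero
polynomial in $\xi$ of degree less than $m$.
At most $m$ values of $\xi$ then lead to success.
By data processing, a round with success probability $\sigma$ has
$I(\xi;z)\ge\sigma\log(p/m)-1$.
The cost constraint makes the average of $\sigma$ at least $1/2$.
The variables $\xi$ of different rounds are independent, so~\eqref{eq:noise} gives
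\begin{equation}\label{eq:eth-gap}
    F_n(D)\ge\frac1L\Bigl(\frac12\log\frac pm-1\Bigr)\ge\frac{s}{4L}.
\end{equation}
Both conclusions pass to $F(D)$.

For (i), take $a=1$ and $s=\lceil8\varepsilon m\rceil$.
For (ii), take $a=s=\lceil4\sqrt{\varepsilon m}\rceil$.
In both cases the parameters are admissible and $s/(4L)\ge\varepsilon$ for large $m$,
provided that $\varepsilon_0\le1/8$.
The hypothetical algorithms run in time $O(2^{64\kappa m})$ and
$2^{1024\kappa m+o(m)}$, respectively.
Writing the instance takes time $2^{O(s)}$, which is $2^{O(\varepsilon m)}$ in (i)
and $2^{o(m)}$ in (ii). Small enough $\kappa$ and $\varepsilon_0$ contradict ETH.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:pf-gap}

The source will contain a hidden level $J\in[r]$.
The distortion constraint forces the controller to learn everything except
possibly $J$. A randomized policy can always conceal $J$, which saves $\log r$ bits
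of directed information. A code gains nothing from randomization, and we show that
it can conceal $J$ only by using a satisfying assignment.

\smallskip
\emph{Step 1: Label cover.}
A label cover instance is a bipartite multigraph with edge set $\mc E$, an alphabet
$\Sigma$, and maps $\varphi_e:\Sigma\to\Sigma$ for $e\in\mc E$.
Edge $e$ has endpoints $\sv(e)$ and $\sw(e)$ on the two sides.
A labeling $\sigma$ satisfies $e$ if $\varphi_e(\sigma(\sw(e)))=\sigma(\sv(e))$.
The \emph{value} is the largest fraction of edges that a labeling satisfies.

\begin{lemma}[{\cite{ALMSS98,Raz98}; see also \cite[Sec.~2]{Feige98}}]\label{lem:pcp}
From a 3-CNF formula of size $m$ and $\eta\in(0,1/2)$, one can construct in time
$m^{O(\log(1/\eta))}$ a label cover instance whose value is $1$ if the formula is
satisfiable and at most $\eta$ otherwise.
The instance is a parallel repetition of the clause--variable game of a formula
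with three distinct variables in each clause.
\end{lemma}

In this game, a vertex $\sw$ is a tuple of clauses, labeled by a satisfying
assignment of each. A neighbor $\sv$ consists of one variable from each clause,
labeled by a bit for each, and $\varphi_e$ is restriction.
Let $\rho_\sw$ choose, independently for each clause, a uniform assignment that makes
one or three literals true. Let $\rho_\sv$ be uniform on bit strings. Then
\begin{equation}\label{eq:balanced}
    b\sim\rho_{\sw(e)}\quad\Longrightarrow\quad\varphi_e(b)\sim\rho_{\sv(e)} .
\end{equation}

Apply the lemma with $\eta=r^{-7}/2$.
Duplicate labels so that both sides use an alphabet $\Sigma$ whose size is a power
of two. Duplicate some edges once so that $|\mc E|$ is a power of two.
In the unsatisfiable case, the value is now at most $r^{-7}$.

For $\be\in\mc E^r$, $b\in\Sigma^r$, and $j\in[r]$, define
\begin{align*}
    \view_j(\be)&=\bigl(\sw(e_1),\ldots,\sw(e_{j-1}),\sv(e_j)\bigr),\\
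    \pr_j(\be,b)&=\bigl(b_1,\ldots,b_{j-1},\varphi_{e_j}(b_j)\bigr)\in\Sigma^j .
\end{align*}
Let $\FF$ be the field with $|\Sigma|^r$ elements, and identify each $\Sigma^j$ with
a subset of $\FF$. Choose distinct $\zeta_1,\ldots,\zeta_r\in\FF$ and put
$d_j=(1,\zeta_j)\in\FF^2$. Set
\begin{equation*}
    f=r\log|\mc E|+2r\log|\Sigma| .
\end{equation*}

\emph{Step 2: The plant.}
There are $n-1$ independent rounds.
The randomness of a round is $\Xi=(J,\be,\Theta)$, uniform on
$[r]\times\mc E^r\times\FF^2$, so $H(\Xi)=f+\log r$.
Round $t$ opens at time $t$ and closes at time $t+1$.
\begin{itemize}
    \item At the opening, the state shows $(J,\view_J(\be),\Theta)$.
    The action is a point $O\in\FF^2$, which is valid if
    \begin{equation}\label{eq:open}
        \Theta-O\in\FF\,d_J .
    \end{equation}
    \item At the closing, the state shows all of $\Xi$.
    The action is $(O',\be',b)\in\FF^2\times\mc E^r\times\Sigma^r$, which is valid if
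    \begin{equation}\label{eq:close}
        \be'=\be,\qquad\Theta-O'=\pr_J(\be,b)\,d_J .
    \end{equation}
\end{itemize}
The state $X_t$ consists of $t$, the closing data of round $t-1$, and the opening
data of round $t$, whenever these rounds exist. States with $t=n$ are absorbing.
The action $U_t$ has a closing part and an opening part.
It costs $0$ if it is valid for the rounds in progress, and $1$ otherwise.

This is an uncontrolled Markov chain: a transition draws $\be$ uniformly given its
view and draws fresh opening data. Its tables have size $(n2^f)^{O(1)}$, which gives
the stated running time. Write $\Xi_t$ for the randomness of round $t$.

\smallskip
\emph{Step 3: The value of $F_n(0)$.}
By~\eqref{eq:close}, a valid closing action and $J$ together determine $\Xi$.
By~\eqref{eq:noise}, every zero-cost policy therefore has
\begin{equation}\label{eq:Flow}
    I(X_{[n]}\to U_{[n]})=I(\Xi_{[n-1]};U_{[n]})\ge(n-1)f .
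\end{equation}

To attain equality, treat the rounds independently as follows.
At the opening, draw independent labels $b_i\sim\rho_{\sw(e_i)}$ for $i<J$ and
$b^\circ\sim\rho_{\sv(e_J)}$. Set $O=\Theta-(b_1,\ldots,b_{J-1},b^\circ)\,d_J$.
At the closing, draw $b_J$ from $\rho_{\sw(e_J)}$ conditioned on
$\varphi_{e_J}(b_J)=b^\circ$, draw $b_i\sim\rho_{\sw(e_i)}$ for $i>J$, and output
$(O,\be,b)$.

By~\eqref{eq:balanced}, the law of $b$ given $(J,\be)$ is $\prod_i\rho_{\sw(e_i)}$.
The point $O$ is uniform and independent of $(J,\be,b)$.
So $J$ is independent of the actions, and $F_n(0)=(1-1/n)f$ whether or not the
formula is satisfiable.

\smallskip
\emph{Step 4: Satisfiable formulas.}
Let $\sigma$ satisfy every edge.
At the opening, the encoder applies $\sigma$ to each vertex of its view, obtaining
$a\in\Sigma^J$, and sends $O=\Theta-a\,d_J$. At the closing, it sends $\be$.
The controller outputs $O$, and then $(O,\be,b)$ with $b_i=\sigma(\sw(e_i))$.
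These actions are valid, and fixed-length messages use exactly $f$ bits per round.
By~\eqref{eq:ack}, $R_n(0)=F_n(0)$.

\smallskip
\emph{Step 5: Deterministic openings reveal the level.}
The following lemma is the core of the reduction.

\begin{lemma}\label{lem:level}
Suppose that the value is at most $r^{-7}$ and $r\ge32$.
Let $O=g(J,\view_J(\be),\Theta)$ for a deterministic function $g$.
Let $(O',b)$ be any random variables such that~\eqref{eq:open} and~\eqref{eq:close}
hold almost surely, with $\be'=\be$. Then $H(J\mid O,O',\be,b)\le2$.
\end{lemma}

\emph{Proof:}
For a fixed pair $(o,\be)$, call $(j,a)$ with $a\in\Sigma^j$ a \emph{node} of level
$j$ if
\begin{equation*}
    g\bigl(j,\view_j(\be),o+a\,d_j\bigr)=o .
\end{equation*}
Let $M(o,\be)$ be the number of nodes.
A node for $(o,\be)$ corresponds to the value $(j,\be,o+a\,d_j)$ of $\Xi$.
This correspondence is injective, because that value determines $o$ through $g$ and
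then determines $a$. With $\omega=2^{-f}/r$ the probability of one value of $\Xi$,
\begin{equation}\label{eq:mass}
    \omega\sum_{o,\be}M(o,\be)\le1 .
\end{equation}

For $j<j'$, say that $(j',a')$ \emph{extends} $(j,a)$ if
$a=(a'_1,\ldots,a'_{j-1},\varphi_{e_j}(a'_j))$.
This relation is transitive, and a node extends at most one node at each lower level.
Call a node \emph{crowded} if more than $r^2$ nodes extend it.
Call it \emph{deep} if it is extended by a node that is itself extended by a node.
We show that deep nodes are rare.

There are at most $rM(o,\be)$ pairs of nodes related by extension.
Hence there are at most $M(o,\be)/r$ crowded nodes.

To count the deep nodes that are not crowded, fix $o$, levels $j<j'<j''$, a label
$a\in\Sigma^j$, and all edges except $e_{j'}$.
Whether $(j,a)$ is a node does not depend on $e_{j'}$; suppose that it is one.
Form two lists of labels:
\begin{align*}
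    \mc L'&=\{a'_{j'}:(j',a')\text{ is a node extending }(j,a)\},\\
    \mc L''&=\{a''_{j'}:(j'',a'')\text{ is a node extending }(j,a)\}.
\end{align*}
The condition of extending $(j,a)$ does not involve $e_{j'}$.
By the definition of the views, $\mc L'$ thus depends on $e_{j'}$ only through
$\sv(e_{j'})$, and $\mc L''$ only through $\sw(e_{j'})$.

Label each vertex independently and uniformly from its list, and arbitrarily if the
list is empty. Suppose that, for some $e_{j'}$, the node $(j,a)$ is not crowded and
is deep through levels $j'$ and $j''$.
Then both lists have at most $r^2$ entries, and they contain labels with
$\varphi_{e_{j'}}(a''_{j'})=a'_{j'}$.
The random labeling satisfies this edge with probability at least $r^{-4}$.
Since the value is at most $r^{-7}$, such edges form at most a fraction $r^{-3}$ of
$\mc E$.

Sum over the fewer than $r^2$ pairs $(j',j'')$, add the crowded nodes, and
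use~\eqref{eq:mass}. This gives
\begin{equation}\label{eq:deep}
    \omega\sum_{o,\be}\#\{\text{deep nodes for }(o,\be)\}\le\frac2r .
\end{equation}

If $O'=O$, then~\eqref{eq:close} shows that $(J,\pr_J(\be,b))$ is a node for
$(O,\be)$. Let $\mc D$ be the event that $O'=O$ and this node is deep.
By~\eqref{eq:deep}, $\PP(\mc D)\le2/r$.

Outside $\mc D$, the actions leave at most two possibilities for $J$.
If $O'\ne O$, then $O'-O$ is a nonzero multiple of $d_J$, which determines $J$.
If $O'=O$, the nodes of the form $(j,\pr_j(\be,b))$ are totally ordered by
extension, and all but the two of highest level are deep. Therefore
\begin{equation*}
    H(J\mid O,O',\be,b)\le h(2/r)+\frac2r\log r+1\le2 .
\end{equation*}
\hfill$\square$

\smallskip
\emph{Step 6: Unsatisfiable formulas.}
Take any zero-cost code, and let $\Omega$ collect the private randomness of both
terminals. It is independent of the source.
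Prefix-freeness gives $\sum_t\EE[\ell(B_t)]\ge H(B_{[n]})$, and $U_{[n]}$ is a
function of $(B_{[n]},\Omega)$. Hence
\begin{align*}
    \sum_{t=1}^n\EE[\ell(B_t)]
    &\ge I(\Xi_{[n-1]};U_{[n]}\mid\Omega)\\
    &=\sum_{t=1}^{n-1}\bigl[f+\log r-H(J_t\mid U_{[n]},\Xi_{[t-1]},\Omega)\bigr],
\end{align*}
where we used that $J_t$ and the actions determine $\Xi_t$.

Given $(\Xi_{[t-1]},\Omega)$, the variable $\Xi_t$ is uniform, and the opening action
of round $t$ is a deterministic function of its opening data.
The closing action may depend on the next round, which Lemma~\ref{lem:level} allows.
Each conditional entropy is thus at most $2$, and~\eqref{eq:no} follows.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:gap}}\label{sec:pf-cor}

Suppose that an algorithm achieves width less than $(1-1/n)(\log r-2)$ on the
plants of Theorem~\ref{thm:gap}.
Its interval then contains the known number $F_n(0)$ exactly when the formula is
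satisfiable. It remains to choose the parameters.

For (i), take $n=2$ and a constant $r\ge32$ with $\log r>2C+2$.
The reduction runs in polynomial time.

For (ii), choose an integer $k$ with $\beta(1+1/k)<1-1/n$, and take
$r=\lceil(\log m)^k\rceil$. Then $\Lambda\le(1+1/k+o(1))\log r$, so the width is small
enough for large $m$. The reduction and the algorithm together run in time
quasi-polynomial in $m$.

For (iii), suppose that the running time is at most $2^{(\log N)^k}$ with $k\ge1$.
Take $n=r=\lceil m^{1/(2k)}\rceil$.
Then $\log N=O(r\log^2r)$, so the total time is $2^{o(m)}$.
Also $r\le F_n(0)=O(r\log^2r)$, so
\begin{equation*}
    \Lambda-3\log\Lambda+C\le\log r-\log\log r+O(1).
\end{equation*}
For large $m$ this is less than $(1-1/r)(\log r-2)$, which contradicts ETH.
\hfill$\square$

\section{Conclusion}

For finite-state plants, the minimum directed information can be approximated to
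any fixed accuracy in quasi-polynomial time, and in polynomial time when the action
set is bounded. Over a finite horizon, a code within a logarithmic gap can be built
in the same time.
Under ETH, neither the order of the exponent nor the leading term of the gap can
be improved for general plants.

The instances of Theorem~\ref{thm:gap} have growing action sets, and the full
logarithmic hardness uses a quasi-polynomial reduction.
We do not know the best polynomial-time width for a fixed action set and long
horizons, or whether $\mathrm P\ne\mathrm{NP}$ alone excludes width $o(\Lambda)$.
Plants with continuous states, or with states too numerous to list, are not covered
by our algorithm.

\end{document}
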